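# The Limits of Progressive Feature Weighting: Flat Minima and SGD Make a Linear Projection Head Nearly Isometric

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2024) explain the benefit of discarding a projection head by showing that a linear contrastive network spreads its feature weights evenly over its layers. They prove this for the minimum norm minimizer and for gradient flow, and the resulting gain in their sample complexity indicator can be arbitrarily large. We show that this explanation does not extend to flat minima or to long runs of stochastic gradient descent (SGD).

At the flattest minimizer of the spectral loss, with width equal to the number of features that survive augmentation, discarding the head gains at most a factor of 2. This holds for every depth, pretraining distribution and downstream task, and the constant is optimal. We then follow minibatch SGD with small step size $\eta$, using the data model and initialization of Xue et al. It first reaches their solution and leaves it after order $\eta^{-2}$ steps. Unless some feature is almost perfectly invariant, its final gain is bounded by a constant independent of dimension, depth, batch size and feature strengths. We extend the analysis to other losses and to unbalanced initializations under shuffling, and compute exactly how weight decay restores the benefit in two layers.

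## 1 Introduction

Contrastive methods train an encoder together with a projection head and keep only the encoder (Chen et al., 2020). Xue et al. (2024) explain why this helps in linear networks. Gradient flow keeps adjacent layers balanced, so a feature with weight $c$ at the output of an $L$-layer network has weight $c^{l/L}$ at layer $l$. A useful feature that pretraining underweights is therefore easier to use before the head. They identify three such situations: the feature is disrupted by augmentation, it is too weak, or it is too strong.

All global minimizers compute the same output up to rotation, so this argument depends entirely on which factorization training selects. Small norm is one standard model of that selection, and flatness is another. Moreover, the balance preserved by gradient flow is not preserved by SGD. How far can the result be extended in these directions?

We prove that it fails in both. Flatness and minibatch noise move the feature weighting into the first layer, and the rest of the network, however deep, becomes a multiple of an isometry up to bounded distortion. The output representation does not change. The pre-projection representation becomes nearly a copy of it.

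The cause is specific to losses that depend on inner products of outputs. Their gradient with respect to the end-to-end matrix $W$ has the form $WS$ with $S$ *symmetric*. The noise that reaches a layer from above then has the same shape as the noise that reaches it from below, and only a nearly isometric head can balance the two. In two-layer regression with white inputs and white label noise, by contrast, both flatness and the SGD equilibrium preserve progressive weighting.

## 2 Further Related Work

**Projection heads.** Other accounts of the head concern dimensional collapse (Jing et al., 2022), expansion and shrinkage on a fixed encoder (Gui et al., 2023), information bottlenecks (Ouyang et al., 2025), and the geometry of invariance and collapse (Chaudhry, 2026). We know of no earlier bound on the benefit of a head selected by flatness or by minibatch noise.

**Flat minima and noise equilibria.** Flat minima of matrix factorizations under squared loss are often nearly balanced (Mulayoff and Michaeli, 2020; Ding et al., 2024). The closest work to ours is by Ziyin et al. (2024, 2025), who show that equilibria of SGD balance the gradient noise of adjacent layers. Our starting identity (5) is their condition. For deep linear regression they deduce that the *hidden* layers agree up to scale and rotation at the minimum of an effective loss. That conclusion excludes the output layer, so it does not limit the benefit of a head. Our bounds include the output layer and do not require the noise covariance to factorize. We also prove that the discrete algorithm reaches the networks we describe, in the small step limit.

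**Slow dynamics of SGD.** We use the limit-map method of Katzenberger (1991) and Li et al. (2022), and the expansion of a shuffled epoch due to Smith et al. (2021). Pashakhanloo and Zavatone-Veth (2026) solve a related slow drift for linear autoencoders.

## 3 The projection head beyond gradient flow

**Model.** The parameters are $\theta=(W_1,\dots,W_L)$ with $L\ge2$, $W_1\in\mathbb R^{p\times d}$, and all other layers $p\times p$. Cutting after layer $l$ gives the encoder $F_l=W_l\cdots W_1$ and the head $P_l=W_L\cdots W_{l+1}$, with $F_0=I_d$ and $P_L=I_p$. Write
$$W=P_lF_l,\qquad A=W^\top W,\qquad H_l=P_l^\top P_l .$$

**Contrastive loss.** A positive pair $(u,v)$ consists of two conditionally i.i.d. views. Let $M=\mathbb E[uu^\top]\succ0$ and $\tilde M=\mathbb E[uv^\top]\succeq0$. The spectral loss (HaoChen et al., 2021) is
$$\mathcal L=-2\operatorname{tr}(A\tilde M)+\operatorname{tr}(AMAM)=\|M^{1/2}AM^{1/2}-M^{-1/2}\tilde MM^{-1/2}\|_F^2+\text{const}.$$
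Let $1\ge\beta_1\ge\dots\ge\beta_d\ge0$ be the eigenvalues of $M^{-1}\tilde M$, and put $\beta_{d+1}=0$. We assume $p\le d$ and $\beta_p>\beta_{p+1}$. By the Eckart–Young theorem, the global minimizers form the set $\Gamma=\{\theta:A=A_*\}$ for a single matrix $A_*$ of rank $p$.

Some of our results use the data of Xue et al., with their augmentation noise taken to be Gaussian.

**Definition 3.1 (Independent features).** The input has independent coordinates, uniform on $\{\pm\phi_i\}$. A view resamples the sign of each coordinate $i$ independently with probability $\alpha_i$, and then adds $\mathcal N(0,\sigma^2I)$ noise, where $\sigma\ge0$.

Here $M=\operatorname{diag}(m_i)$ with $m_i=\phi_i^2+\sigma^2$. After sorting the coordinates, $\beta_i=(1-\alpha_i)^2\phi_i^2/m_i$. Also $A_*=\operatorname{diag}(a_i)$, where $a_i=\beta_i/m_i$ for $i\le p$ and $a_i=0$ otherwise.

**What we measure.** The sample complexity indicator $r_l$ of a downstream task is the squared ratio of radius to margin for its layer-$l$ representations.

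**Definition 3.2 (Gain).** The gain of the head $P_l$ is $G_l=\lambda_{\max}(H_l)/\lambda_{\min}(H_l)$.

An invertible map multiplies both radius and margin by factors between its extreme singular values. Hence every separable task satisfies
$$G_l^{-1}\le r_L/r_l\le G_l .$$
If the features stay orthogonal at layers $l$ and $L$, the tasks of Xue et al. approach the upper bound. To see this, label by the feature that the head shrinks most, and increase the downstream magnitude of the feature it shrinks least.

A network is *balanced* if $W_lW_l^\top=W_{l+1}^\top W_{l+1}$ for all $l<L$. For the data of Definition 3.1, balanced minimizers have
$$G_l=\Big(\max_{i\le p}a_i\Big/\min_{i\le p}a_i\Big)^{1-l/L},\tag{1}$$
which is unbounded.

To state our bounds, define for nonzero $X\succeq0$ the effective rank $\nu(X)=\operatorname{tr}(MX)/\|M^{1/2}XM^{1/2}\|\ge1$. Put
$$\nu=\min\{\nu(I),\nu(A_*)\},\qquad \bar G(\chi)=\chi\min\{2,\ 1+2\chi/\nu\}.$$
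Thus $\nu$ is large when many directions share the input variance and many learned features have comparable $\beta_i$.

### 3.1 Weights of the flattest minimizer

A *flattest minimizer* minimizes $\operatorname{tr}\nabla^2\mathcal L$ over $\Gamma$. Let $N=\tilde M-MA_*M$ be the signal that does not fit into $p$ dimensions, and set
$$\delta=1-\frac{\operatorname{tr}N}{\beta_p\operatorname{tr}M}\ \ge\ 1-\frac{\beta_{p+1}}{\beta_p}.$$

**Theorem 3.3 (Flatness limits the gain).** For every pretraining distribution and depth as above, a flattest minimizer exists, and each one satisfies $G_l\le\bar G(1/\delta)$ for all $1\le l<L$. In particular, if $p=\operatorname{rank}\tilde M$, then
$$G_l\le\min\{2,\ 1+2/\nu\}.$$
The constant 2 cannot be lowered, even for Definition 3.1 with $d=p=L=2$.

The proof is in Appendix A.2. The theorem also applies when the linear layers sit on a smooth trainable non-linear backbone whose outputs satisfy our assumptions. Indeed, the backbone's contribution to the Hessian trace depends on the linear layers only through $A$.

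### 3.2 Weights of the model trained with SGD

Given $b\ge2$ independent positive pairs, the usual unbiased estimate of $\mathcal L$ is
$$\ell(A)=-\frac2b\sum_k u_k^\top Av_k+\frac1{b(b-1)}\sum_{k\ne k'}(u_k^\top Av_{k'})^2.\tag{2}$$
SGD draws a fresh batch at each step and sets $\theta_{t+1}=\theta_t-\eta\nabla_\theta\ell$. Let $S$ be the gradient of $\ell$ at $A_*$, taken in the space of symmetric matrices.

**Definition 3.4 (Noise condition number).** Let $q(z,w)=(z^\top Mz)(w^\top Mw)+(z^\top Mw)^2$. We write $\chi$ for the least number such that, for some $c>0$,
$$c\,q(z,w)\le\mathbb E(z^\top Sw)^2\le\chi c\,q(z,w)\qquad\text{for all }z\in\mathbb R^d,\ w\in\operatorname{range}A_* .$$

The next theorem makes the same assumptions on initialization as Xue et al. It is proved in Appendix A.4.

**Theorem 3.5 (SGD leaves the balanced solution).** Take the data of Definition 3.1 with $\chi<\infty$. Let $\theta_0$ be balanced, and suppose gradient flow from $\theta_0$ converges to a global minimizer. There is a continuous path $\vartheta:[0,\infty)\to\Gamma$ such that:

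1. For every $\tau>0$, $\theta_{\lfloor\tau/\eta^2\rfloor}\to\vartheta(\tau)$ in probability as $\eta\to0$.
2. $\vartheta(0)$ is the limit of gradient flow, with gain (1).
3. As $\tau\to\infty$, $\vartheta(\tau)$ converges exponentially fast to a network with $G_l\le\bar G(\chi)$ for all $1\le l<L$.

The same holds for the estimate with *independent negatives*, in which the second term of (2) is replaced by an average over $b$ fresh negative pairs.

It remains to bound $\chi$, which we do in Appendix A.6.

**Theorem 3.6 (Contrastive noise is well conditioned).** For Definition 3.1, let $s=\sum_{i\le p}\beta_i^2$ and $\kappa=(s-2\beta_1^2)_+/(b-1)$. The estimate (2) has
$$\chi\le(1+\beta_1^2)\,\frac{1+\kappa+6\beta_1^2/(b-1)}{(1-\beta_1)^2+\kappa}.$$
With independent negatives and $s>2$, we have $\chi\le(s+10)/(s-2)$.

### 3.3 How much of the benefit remains?

Substituting Theorem 3.6 into Theorem 3.5 gives the following.

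**Corollary 3.7.** For every dimension, depth and choice of feature strengths, the final network in Theorem 3.5 satisfies these bounds at every layer $l\ge1$.

1. With the estimate (2), $G_l\le28/(1-\beta_1)^2$ for every batch size.
2. With the estimate (2) and $s\ge b+1$, $G_l\le32$, even if $\beta_1=1$.
3. With independent negatives and $s\ge3$, $G_l\le1+O(1/s+1/\nu)$, with an absolute constant.

**The three scenarios.** Let $p=d\ge2$, $\sigma>0$, $b\ge16$, and $0.3\le\alpha_i<1$ for all $i$, so that $\beta_1\le1/2$. The three situations in Corollary 3.7 of Xue et al. become extreme as $\alpha_j\to1$, $\phi_j\to0$ or $\phi_j\to\infty$ for the relevant feature $j$. In each case $a_j\to0$, and the gains are as follows.

| Selected network | Gain |
|---|---|
| Minimum norm, or gradient flow | tends to $\infty$ |
| Flattest minimizer | at most 2 |
| Long-run limit of SGD on (2) | at most 11 |

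**How long is gradient flow accurate?** The path $\vartheta$ is continuous, so (1) is still accurate after $\tau/\eta^2$ steps when $\tau$ is small. When (1) exceeds $\bar G(\chi)$, it fails for large $\tau$. Thus $\eta^{-2}$ is the exact order of the horizon up to which the gradient flow description extends.

## 4 Other losses and unbalanced initializations

When a fixed list of batches is reshuffled in every epoch, we can drop the assumptions of independent features and balance. Let $\ell_1,\dots,\ell_n$ be any smooth functions of $A$. Examples are the spectral loss and InfoNCE with inner-product scores, with self-supervised or supervised positives.

Let $A_*$ be a local minimizer of their mean on the manifold of positive semidefinite matrices of rank $p$, with positive definite Hessian on that manifold. Define $\Gamma$, $\nu$ and $\chi$ as before, using a uniformly random batch and any fixed $M\succ0$.

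**Theorem 4.1.** Suppose $\chi<\infty$, and let $\theta_0$ be any point from which gradient flow on the mean loss converges to a point of $\Gamma$. Run SGD with an independent uniform order in each epoch. For every $\tau>0$, the network after $\lfloor\tau/\eta^2\rfloor$ epochs converges in probability, as $\eta\to0$, to a point $\vartheta(\tau)\in\Gamma$. Moreover,
$$\limsup_{\tau\to\infty}G_l(\vartheta(\tau))\le\bar G(\chi)\le2\chi\qquad(1\le l<L).$$

The proof is in Appendix A.5. Suppose every view $u$ is replaced by $Tu$ for an invertible $T$. Then $(S,M,A_*)$ becomes $(TST^\top,TMT^\top,T^{-\top}A_*T^{-1})$, and $\chi$ is unchanged. So one bound covers all ways of rescaling and mixing the input features. The gain of a balanced network is unbounded over these changes whenever $p\ge2$.

## 5 Restoring the benefit with weight decay

For two layers the limit has a closed form. Let $K_{ij}=\mathbb E S_{ij}^2$. Let $h_i=\|F_2e_i\|^2/\|F_1e_i\|^2$ be the squared weight that the head gives to feature $i\le p$.

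**Theorem 5.1.** In the setting of Theorem 3.5, let $L=2$ and add weight decay $\mu\eta$ with $\mu\ge0$, so that $\theta_{t+1}=\theta_t-\eta(\nabla_\theta\ell+\mu\eta\theta_t)$. Statements 1 and 2 still hold. Along the limiting path, $h_i^2$ moves monotonically from $a_i$ to
$$a_i\,\frac{\mu+2\sum_jK_{ij}a_j}{\mu+2a_i\sum_jK_{ij}}.\tag{3}$$

As $\mu\to\infty$, (3) tends to $a_i$, which is the law of Xue et al. At $\mu=0$, it is the weighted average $\sum_jK_{ij}a_j/\sum_jK_{ij}$ over *all* features. The transition therefore occurs at weight decay of order $\eta$. Xue et al. observe that weight decay removes their non-linear mechanism. Under long runs of SGD, their linear mechanism requires it whenever $\chi$ is bounded.

**Some condition on the noise is necessary.** Fix $b$ in (2). Take $d=p=L=2$, $\mu=\sigma=0$, $\phi_1=\phi_2=1$ and $(\beta_1,\beta_2)=(1,\varepsilon)$. Equations (9)–(11) give $K_{11},K_{12}=\Theta(\varepsilon^2)$ and $K_{22}=\Theta(1)$, with $\chi<\infty$. By (3), the final gain is $\Theta(\varepsilon^{-1/2})$. The dependence on $\beta_1$ in Corollary 3.7(1) therefore cannot be removed altogether.

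## 6 Conclusion

Progressive feature weighting in linear contrastive networks is a consequence of balance. Flatness caps its benefit at an optimal factor of 2 when the width matches the signal rank. Well-conditioned minibatch noise reduces the benefit to a constant after order $\eta^{-2}$ steps.

Our dynamical results let $\eta\to0$ before $\tau\to\infty$, and give no explicit step size. We do not treat non-linear heads, widths above the signal rank, or cosine-normalized losses, whose minimizers are degenerate in scale. These remain possible sources of a lasting benefit, along with weight decay.

## A Proofs

### A.1 From balanced noise to a nearly isometric head

In this subsection $A_*\succeq0$ is any matrix of rank $p$, and $M\succ0$ is arbitrary. On $\Gamma$, for $l\ge1$, the head $P_l$ is invertible and $F_l$ has row space $\operatorname{range}A_*$. Define
$$B_l=F_l^\top F_l,\qquad C_l=F_l^\top H_l^2F_l=W^\top P_lP_l^\top W,$$
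and two self-adjoint maps on symmetric matrices,
$$\mathcal T(X)=\mathbb E[SXS],\qquad \mathcal T_0(X)=\operatorname{tr}(MX)M+MXM .$$
We have $w^\top\mathcal T_0(zz^\top)w=q(z,w)$. Writing $X\succeq0$ as a sum of rank-one matrices, Definition 3.4 gives
$$c\,w^\top\mathcal T_0(X)w\le w^\top\mathcal T(X)w\le\chi c\,w^\top\mathcal T_0(X)w\qquad(w\in\operatorname{range}A_*).\tag{4}$$

On $\Gamma$, the batch gradient of layer $l$ is $g_l=2P_l^\top WSF_{l-1}^\top$. Hence
$$\Phi:=\mathbb E\|\nabla_\theta\ell\|^2=4\sum_{l=1}^L\operatorname{tr}\big(C_l\mathcal T(B_{l-1})\big).$$
For symmetric $X$, the *rescaling* $(W_l,W_{l+1})\mapsto(e^{\epsilon X}W_l,W_{l+1}e^{-\epsilon X})$ preserves $\Gamma$. It sends $g_l$ to $e^{-\epsilon X}g_l$ and $g_{l+1}$ to $g_{l+1}e^{\epsilon X}$, and fixes the other gradients. The derivative of $\Phi$ at $\epsilon=0$ is thus
$$2\operatorname{tr}\big(X\,\mathbb E[g_{l+1}^\top g_{l+1}-g_lg_l^\top]\big).$$
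Since $P_l^\top W=H_lF_l$, every critical point of $\Phi$ on $\Gamma$ satisfies
$$H_lF_l\,\mathcal T(B_{l-1})\,F_l^\top H_l=F_l\,\mathcal T(C_{l+1})\,F_l^\top\qquad(1\le l<L).\tag{5}$$

Let $e$ be a unit eigenvector of $H_l$ with eigenvalue $h$. Then $w=F_l^\top e$ is a nonzero vector in $\operatorname{range}A_*$. Evaluating the quadratic forms in (5) at $e$ and using (4) yields
$$\chi^{-1}\le\frac{h^2\,w^\top\mathcal T_0(B_{l-1})w}{w^\top\mathcal T_0(C_{l+1})w}\le\chi.\tag{6}$$

**Lemma A.1.** Let $\theta\in\Gamma$ and $\chi\ge1$. Suppose that for every $1\le l<L$ and every eigenvalue $h$ of $H_l$, some $w\ne0$ satisfies (6). Then $G_l\le\bar G(\chi)$ for all these $l$.

*Proof.* For nonzero $X\succeq0$,
$$1\le\frac{w^\top\mathcal T_0(X)w}{\operatorname{tr}(MX)\,w^\top Mw}\le1+\frac1{\nu(X)}.$$
Substitute this into (6). The factor $w^\top Mw$ cancels, and the two traces do not depend on $h$. Comparing the largest and smallest eigenvalues gives
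$$G_l^2\le\chi^2\Big(1+\frac1{\nu(B_{l-1})}\Big)\Big(1+\frac1{\nu(C_{l+1})}\Big).\tag{7}$$
Thus $G_l\le2\chi$ for all $l<L$, and trivially $G_L=1$.

For $k\ge1$ we have $A_*=F_k^\top H_kF_k$. So each of $B_k$ and $C_k$ lies, in the semidefinite order, between two positive multiples of $A_*$ whose ratio is $G_k$. It follows that $\nu(B_k),\nu(C_k)\ge\nu(A_*)/(2\chi)$. Together with $B_0=I$, a second use of (7) gives $G_l\le\chi(1+2\chi/\nu)$. ∎

**Lemma A.2.** The function $Q=\sum_{l=1}^L\operatorname{tr}(MC_l)\operatorname{tr}(MB_{l-1})$ has compact sublevel sets in $\Gamma$.

*Proof.* Write $[X]=\operatorname{tr}(MX)$. Cauchy–Schwarz gives $[B_l][C_l]\ge[A_*]^2$ for $l\ge1$. The numbers $[B_0]$ and $[C_L]=[A_*]$ are positive constants.

On a sublevel set, a positive lower bound on $[B_{l-1}]$ bounds $[C_l]$ above, and hence $[B_l]$ below. Induction upward bounds every $[C_l]$ above. Induction downward from $[C_L]$ likewise bounds every $[B_l]$ above.

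The matrix $WMW^\top$ has fixed positive eigenvalues, so all $F_l$ and $P_l$ are bounded. So are $P_l^{-1}=F_lW^+$ and, for $l\ge2$, $W_l=P_l^{-1}P_{l-1}$. Finally, $\Gamma$ is closed. ∎

### A.2 Flattest minimizers: proof of Theorem 3.3

The Eckart–Young form of $A_*$ gives $0\preceq N\preceq\beta_{p+1}M$ and $A_*N=0$. On $\Gamma$ we therefore have $F_lN=0$ for $l\ge1$, and also $WMW^\top\succeq\beta_pI$. For symmetric $\Delta$,
$$\mathcal L(A_*+\Delta)-\mathcal L(A_*)=-2\operatorname{tr}(N\Delta)+\operatorname{tr}(\Delta M\Delta M).$$

**The Hessian trace.** Adding $\epsilon$ to one entry of $W_l$ adds $\epsilon yz^\top$ to $W$, where $y$ is a column of $P_l$ and $z^\top$ is a row of $F_{l-1}$. The second derivative of the loss in $\epsilon$ is $4q(z,W^\top y)-4\|y\|^2z^\top Nz$. Summing over entries and layers,
$$\tfrac14\operatorname{tr}\nabla^2\mathcal L=\sum_{l=1}^L\operatorname{tr}\big(C_l\mathcal T_0(B_{l-1})\big)-\operatorname{tr}(H_1)\operatorname{tr}N .$$
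Since $\operatorname{tr}(MC_1)\ge\beta_p\operatorname{tr}H_1$, the right side is at least $\delta Q$. By Lemma A.2, its minimum is attained.

**The bound.** At a minimum, the derivative along every rescaling vanishes. For $l\ge2$ this gives (5) with $\mathcal T_0$ in place of $\mathcal T$, so the ratio in (6) equals 1. For $l=1$, with $e,h,w$ as in Appendix A.1, it gives
$$h^2\,w^\top\mathcal T_0(I)w-h\operatorname{tr}N=w^\top\mathcal T_0(C_2)w.$$
Now $h^2w^\top Mw=(P_1e)^\top WMW^\top(P_1e)\ge\beta_ph$. Therefore
$$0\le h\operatorname{tr}N\le(1-\delta)\,h^2\,w^\top\mathcal T_0(I)w,$$
and the ratio in (6) lies in $[1,1/\delta]$. Lemma A.1 applies with $\chi=1/\delta$. If $p=\operatorname{rank}\tilde M$, then $N=0$ and $\delta=1$.

**Sharpness.** Take Definition 3.1 with $d=p=L=2$ and $\sigma=0$. Since $H_1F_1=F_1^{-\top}A_*$, stationarity reads
$$A_*\mathcal T_0(I)A_*=B_1\mathcal T_0(A_*)B_1.$$
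An equation $BXB=Y$ with $X,Y\succ0$ has exactly one solution $B\succ0$. Here that solution is diagonal. The eigenvalues $h_i=a_i/(B_1)_{ii}$ of $H_1$ then satisfy
$$h_i^2=\frac{\beta_1+\beta_2+\beta_i}{m_1+m_2+m_i}.$$
Let $\beta_2/\beta_1\to0$ and $m_1/m_2\to0$. Then $G_1=h_1/h_2\to2$. ∎

### A.3 The small step limit

**The manifold of minimizers.** Near $\Gamma$, the map $\theta\mapsto A$ is a submersion onto the positive semidefinite matrices of rank $p$, because $P_1$ is invertible and $W$ has full row rank. So $\Gamma$ is a smooth manifold. If $A_*$ is a nondegenerate minimum among those matrices, then $\nabla^2\mathcal L$ is positive definite on the normal spaces of $\Gamma$.

Section 4 assumes this nondegeneracy. To verify it for the spectral loss, use coordinates in which $M=I$ and $\tilde M=\operatorname{diag}(\beta_i)$. Parametrize $A$ by the change $X$ in its top left $p\times p$ block and by its bottom left block $Y$. To second order, the excess loss is
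$$\|X\|_F^2+2\sum_{i\le p<j}(1-\beta_j/\beta_i)Y_{ji}^2,$$
which is positive definite.

We use the following known facts about a smooth loss with such a manifold of minimizers (Falconer, 1983; Li et al., 2022). The set $\mathcal O$ of points whose gradient flow converges to a point of $\Gamma$ is open. The limit map $\Pi:\mathcal O\to\Gamma$ is smooth and satisfies $\partial\Pi\,\nabla\mathcal L=0$. At points of $\Gamma$, $\partial\Pi$ is the orthogonal projection onto the tangent space.

The next lemma is a version of the limit theorem of Katzenberger and of Li et al. We include a proof because we need an additional second-order term.

**Lemma A.3.** Let $\theta_0\in\mathcal O$, and for i.i.d. $\zeta_t$ let
$$\theta_{t+1}=\theta_t-\eta\,g(\theta_t,\zeta_t)+\eta^2\,\tilde g(\theta_t,\zeta_t)+O(\eta^3).$$
Assume that $\mathbb Eg=\nabla\mathcal L$ and that $g$ is normal to $\Gamma$ at points of $\Gamma$. Assume also that on each compact set, $g$, $\tilde g$, their first derivatives and the remainder constant are bounded by a variable $\Xi(\zeta)\ge1$ with all moments finite. Put
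$$\mathcal V=\partial\Pi\,\mathbb E\tilde g+\tfrac12\mathbb E\,\partial^2\Pi[g,g].$$
If $\dot\vartheta=\mathcal V(\vartheta)$, $\vartheta(0)=\Pi(\theta_0)$, has a solution in $\Gamma$ on $[0,\tau]$ with $\tau>0$, then $\theta_{\lfloor\tau/\eta^2\rfloor}\to\vartheta(\tau)$ in probability.

*Proof.* Let $t_1=\lfloor\tau/\eta^2\rfloor$. Work in a compact neighborhood of the gradient flow path and of $\vartheta([0,\tau])$. Condition each $\zeta_t$ on $\Xi\le\eta^{-1/2}$. This changes the law of the run by $o(1)$ in total variation, and each one-step expectation below by $O(\eta^3)$. Steps now have length $O(\eta^{1/2})$.

*Reaching $\Gamma$.* Over $O(1/\eta)$ steps, the accumulated noise has variance $O(\eta)$. By Grönwall's inequality the iterates track gradient flow. Hence there is $t_0=o(\eta^{-2})$ with $\theta_{t_0}\to\vartheta(0)$ in probability.

*Staying near $\Gamma$.* Normalize $\mathcal L=0$ on $\Gamma$. On a small neighborhood of $\vartheta([0,\tau])$, the quantities $\mathcal L$, $\|\nabla\mathcal L\|^2$ and $\|\theta-\Pi(\theta)\|^2$ are comparable. After $t_0$, stop the process when it leaves a slightly smaller neighborhood. Write $\mathcal L_t=\mathcal L(\theta_t)$. Before stopping, Taylor expansion gives
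$$\mathbb E[\mathcal L_{t+1}^2\mid\theta_t]\le(1-c'\eta)\mathcal L_t^2+C\eta^2\mathcal L_t+C\eta^3\le\mathcal L_t^2+C'\eta^3 .$$
So for the stopped process, $\mathcal L_t^2+C'\eta^3(t_1-t)$ is a nonnegative supermartingale. Its initial value tends to zero in probability. The maximal inequality gives $\max_t\mathcal L_t\to0$ in probability.

*Moving along $\Gamma$.* Since $\partial\Pi\,\nabla\mathcal L=0$, the increment $\Pi(\theta_{t+1})-\Pi(\theta_t)$ has conditional mean $\eta^2\mathcal V(\theta_t)+O(\eta^3)$. Since $\partial\Pi\,g$ vanishes on $\Gamma$, its conditional variance is $O(\eta^2\mathcal L_t+\eta^4)$. The sum of these variances tends to zero in probability, so the martingale part tends to zero uniformly.

The field $\mathcal V$ is locally Lipschitz, and $\max_t\|\theta_t-\Pi(\theta_t)\|\to0$. Grönwall's inequality now gives $\max_t\|\theta_t-\vartheta(t\eta^2)\|\to0$ in probability, from $t_0$ up to the stopping time. In particular, stopping before $t_1$ has probability $o(1)$. ∎

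Every batch loss is a function of $A$ and is thus constant on $\Gamma$. Its gradient is normal to $\Gamma$, as the lemma requires.

### A.4 Fresh batches: proofs of Theorems 3.5 and 5.1

Apply Lemma A.3 with $g=\nabla_\theta\ell$ and $\tilde g=-\mu\theta$. The moment conditions hold because $\ell$ is a polynomial in the parameters and the data.

**The drift of the imbalance.** Let $D_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}$. Gradient flow conserves $D_l$ (Arora et al., 2018), so $D_l\circ\Pi=D_l$. Also $A\circ\Pi=A_*$. At a point of $\Gamma$, differentiate these identities once along $\tilde g$ and twice along $g$, using $\partial\Pi\,g=0$. We obtain
$$\partial A[\mathcal V]=0,\qquad \partial D_l[\mathcal V]=\mathbb E[g_lg_l^\top-g_{l+1}^\top g_{l+1}]-2\mu D_l.\tag{8}$$

**Reduction to diagonal networks.** The point $\Pi(\theta_0)$ is balanced, so $(W_1^\top W_1)^L=A_*$ there. Successive polar decompositions give orthonormal bases of the hidden and output layers in which every $W_l$ is diagonal, with entries $a_i^{1/(2L)}$. These changes of basis commute with SGD and preserve $G_l$, so we adopt them. This also proves (1).

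Let $J$ be a $d\times d$ diagonal sign matrix with top left block $J_p$. Consider the isometry given by $W_1\mapsto J_pW_1J$ and $W_l\mapsto J_pW_lJ_p$ for $l\ge2$. It preserves the law of $\ell$, so it commutes with $\Pi$ and $\mathcal V$. The common fixed points of these isometries are exactly the diagonal networks. Hence $\mathcal V$ is diagonal at every diagonal network. By (8), it is tangent to the set of positive diagonal networks in $\Gamma$.

**A convex potential.** Parametrize this set by $\omega_{li}=\log(B_l)_{ii}$ for $1\le l<L$ and $i\le p$. Put $\omega_{0j}=0$ and $\omega_{Li}=\log a_i$. Then
$$R:=\|\theta\|^2=\sum_{l=1}^L\sum_{i\le p}e^{\omega_{li}-\omega_{l-1,i}},\qquad \Phi=4\sum_{l=1}^L\sum_{i\le p}\sum_jK_{ij}a_i^2\,e^{\omega_{l-1,j}-\omega_{li}}.$$
The index $j$ runs to $d$ when $l=1$, and to $p$ otherwise. Differentiating,
$$\frac{\partial R}{\partial\omega_{li}}=(D_l)_{ii},\qquad\frac{\partial\Phi}{\partial\omega_{li}}=-\mathbb E[g_lg_l^\top-g_{l+1}^\top g_{l+1}]_{ii}.$$
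With $\Psi=\Phi+2\mu R$, equation (8) becomes
$$\nabla^2R(\omega)\,\dot\omega=-\nabla\Psi(\omega).$$

The differences $\omega_{li}-\omega_{l-1,i}$ determine $\omega$, and for each $i$ they sum to $\log a_i$. Moreover, $K_{ii}>0$ for $i\le p$, because $\chi<\infty$. It follows that $R$ and $\Psi$ have positive definite Hessians, and that $\Psi$ has compact sublevel sets.

Along the flow, $\dot\Psi=-\nabla\Psi^\top(\nabla^2R)^{-1}\nabla\Psi$. The path therefore stays in a compact convex set and exists for all time. On this set $\Psi$ is strongly convex and $\nabla^2R$ is bounded. So the path converges exponentially to the unique minimizer of $\Psi$. Lemma A.3 gives statements 1 and 2.

**The limit.** If $\mu=0$, the condition $\nabla\Phi=0$ says that the two sides of (5) have the same diagonal. The coordinate vectors form an eigenbasis of $H_l$, so (6) holds for every eigenvalue. Lemma A.1 gives statement 3.

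If $L=2$, equation (8) reads
$$\frac d{d\tau}\Big(\frac{a_i}{h_i}-h_i\Big)=2h_i\Big(\mu+2a_i\sum_jK_{ij}\Big)-\frac{2a_i}{h_i}\Big(\mu+2\sum_jK_{ij}a_j\Big).$$
This is an autonomous scalar equation, so its solution is monotone. Its only positive equilibrium has $h_i^2$ equal to (3). ∎

### A.5 Shuffled batches: proof of Theorem 4.1

Let $\mathcal L$ be the mean of the $\ell_k$. An epoch in order $\pi$ maps $\theta$ to
$$\theta-\eta n\nabla\mathcal L+\eta^2\sum_{k<k'}\nabla^2\ell_{\pi(k')}\nabla\ell_{\pi(k)}+O(\eta^3).$$
The expectation of the sum is
$$\tfrac12\Big(n^2\nabla^2\mathcal L\,\nabla\mathcal L-\sum_k\nabla^2\ell_k\nabla\ell_k\Big),$$
which equals $-\frac n4\nabla\Phi$ on $\Gamma$.

Apply Lemma A.3 to the loss $n\mathcal L$, treating an epoch as one step. Here $g=n\nabla\mathcal L$ vanishes on $\Gamma$, so $\mathcal V=-\frac n4\partial\Pi\,\nabla\Phi$ there. The limiting path is thus the gradient flow of $n\Phi/4$ on $\Gamma$.

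By (4), $\Phi\ge4cQ$. By Lemma A.2, the path stays in a compact set and exists for all time. Each of its limit points is a critical point of $\Phi$ on $\Gamma$, and so satisfies (5) and (6). Lemma A.1 and the continuity of $G_l$ finish the proof. ∎

### A.6 The gradient noise: proof of Theorem 3.6

Since $\chi$ is invariant under linear changes of the input, divide coordinate $i$ by $\sqrt{m_i}$. Then $M=I$ and $A_*=\Lambda=\operatorname{diag}(\lambda_i)$, where $\lambda_i=\beta_i$ for $i\le p$ and $\lambda_i=0$ otherwise. Write $\beta=\beta_1$ and $\rho_i=\phi_i^2/m_i\in[\beta_i,1]$. The pairs $(u_i,v_i)$ are independent, exchangeable, and symmetric under a joint change of sign. Their moments are
$$\mathbb Eu_iv_i=\beta_i,\qquad \mathbb Eu_i^2v_i^2=1,\qquad \mathbb Eu_i^3v_i=\beta_i(3-2\rho_i),\qquad \psi_i:=\operatorname{Var}(u_i^2)=2(1-\rho_i^2).$$

Fix $z$ and $w\in\operatorname{range}\Lambda$, and let $Z=(zw^\top+wz^\top)/2$. Then $\|Z\|_F^2=q(z,w)/2$ and $\mathbb E\,z^\top Sw=-2z^\top Nw=0$. Put $U_k=u_ku_k^\top-I$ and $V_k=v_kv_k^\top-I$. Differentiating (2) along $Z$ gives
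$$\tfrac12z^\top Sw=\text{const}+\frac1b\sum_kX_k+\frac1{b(b-1)}\sum_{k\ne k'}Y_{kk'},$$
where
$$X_k=-u_k^\top Zv_k+u_k^\top\Lambda Zu_k+v_k^\top\Lambda Zv_k,\qquad Y_{kk'}=\operatorname{tr}(U_k\Lambda V_{k'}Z).$$
The variable $Y_{kk'}$ has mean zero given either pair $k$ or pair $k'$. Therefore
$$\frac b4\,\mathbb E(z^\top Sw)^2=\operatorname{Var}X_1+\frac{\mathbb EY_{12}^2+\mathbb EY_{12}Y_{21}}{b-1}.\tag{9}$$

**The first term.** In $X_1$, the coefficient of $Z_{ij}$ for $i<j$ is
$$-(u_iv_j+u_jv_i)+(\lambda_i+\lambda_j)(u_iu_j+v_iv_j),$$
and that of $Z_{ii}$ is $-u_iv_i+\lambda_i(u_i^2+v_i^2)$. Subscripts here denote coordinates. These coefficients are uncorrelated, so $\operatorname{Var}X_1=\sum_{i,j}c_{ij}Z_{ij}^2$ with
$$\begin{aligned}c_{ij}&=(1+\beta_i\beta_j)\big(1+(\lambda_i+\lambda_j)^2\big)-2(\lambda_i+\lambda_j)(\beta_i+\beta_j)\qquad(i\ne j),\\ c_{ii}&=1-\beta_i^2-4\lambda_i^2(1-\rho_i)^2.\end{aligned}\tag{10}$$
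Since $0\le\lambda_i\le\beta_i\le1$, every $c_{ij}$ is at most $1+\beta^2$. For $i\ne j$, minimizing over the value of $\lambda_i+\lambda_j$ gives
$$c_{ij}\ge\frac{(1-\beta_i^2)(1-\beta_j^2)}{1+\beta_i\beta_j}\ge(1-\beta)^2.$$
Using $\rho_i\ge\beta_i$ and $4\beta_i(1-\beta_i)\le1$, we also get $c_{ii}\ge1-\beta_i\ge(1-\beta)^2$.

**The second term.** Write $U=U_1$ and $V=V_2$, which are independent. The entries $U_{ij}$ with $i\le j$ are centered and uncorrelated, with variance 1 off the diagonal and $\psi_i$ on it. The same holds for $V$. In the expansion
$$Y_{12}=\sum_{i,k,j}\lambda_kZ_{ij}U_{ik}V_{kj},$$
distinct triples give distinct monomials, except that $(i,k,i)$ and $(k,i,k)$ give the same one. Hence
$$\begin{aligned}\mathbb EY_{12}^2={}&\sum_{i\ne j}Z_{ij}^2\big[s+(\psi_i-1)\lambda_i^2+(\psi_j-1)\lambda_j^2\big]\\&+\sum_iZ_{ii}^2\big[s+(\psi_i^2-2)\lambda_i^2\big]+(\operatorname{tr}\Lambda Z)^2.\end{aligned}\tag{11}$$
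We have $\psi_i\in[0,2]$ and $(\operatorname{tr}\Lambda Z)^2=(z^\top\Lambda w)^2\le2\beta^2\|Z\|_F^2$. It follows that
$$(s-2\beta^2)_+\|Z\|_F^2\le\mathbb EY_{12}^2\le(s+4\beta^2)\|Z\|_F^2 .$$

**The cross term.** By transposition, $Y_{21}=\operatorname{tr}(V_1\Lambda U_2Z)$. So $Y_{12}$ and $Y_{21}$ are i.i.d. given the two clean inputs $x_1,x_2$, and
$$\mathbb EY_{12}Y_{21}=\mathbb E\big(\mathbb E[Y_{12}\mid x_1,x_2]\big)^2.$$
The matrix $\mathbb E[U\mid x_1]$ has zero diagonal. Its entries above the diagonal are uncorrelated, with variances $\beta_i\beta_j\le\beta^2$. Comparing monomial by monomial gives
$$0\le\mathbb EY_{12}Y_{21}\le\beta^4\,\mathbb EY_{12}^2.$$

Substituting these bounds into (9),
$$(1-\beta)^2+\kappa\ \le\ \frac{b\,\mathbb E(z^\top Sw)^2}{2q(z,w)}\ \le\ (1+\beta^2)\Big(1+\kappa+\frac{6\beta^2}{b-1}\Big).$$
This proves the first claim.

**Independent negatives.** The same expansion gives
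$$\frac b4\,\mathbb E(z^\top Sw)^2=\operatorname{Var}(u^\top Zv)+2\operatorname{Var}(u^\top\Lambda Zu)+\mathbb EY_{12}^2 .$$
Setting every $\lambda_i=0$ in (10) shows that $\operatorname{Var}(u^\top Zv)\le2\|Z\|_F^2$. Also
$$\operatorname{Var}(u^\top\Lambda Zu)=\sum_{i<j}(\lambda_i+\lambda_j)^2Z_{ij}^2+\sum_i\psi_i\lambda_i^2Z_{ii}^2\le2\|Z\|_F^2.$$
By (11), the total lies between $(s-2)\|Z\|_F^2$ and $(s+10)\|Z\|_F^2$. This proves the second claim. ∎
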